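# On the statistics that sign-preferences can retrieve: medians and dyadic quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract** Two predictions can be compared by asking only which of them more often has the smaller loss. This rule, called sign-preference, is known to retrieve the median, and to retrieve the lower and upper medians when uncertainty is described by a convex set of probabilities. We study what else it can retrieve when the loss may be chosen freely and the prediction may carry finitely many auxiliary values, identified by Lipschitz moment equations. Among statistics defined by one equation, medians (of a possibly interval-valued function of the label) are the only ones that a continuous loss can retrieve. They are also the only ones whose lower and upper bounds can be retrieved from sets of probabilities, whatever the loss. With precise probabilities and arbitrary qualitative losses, the answer for quantiles is arithmetic: the quantile of level $\alpha$ can be retrieved through $k$ equations if and only if $2^k\alpha$ is an integer. A quartile thus needs exactly two equations, while no finite number is enough for a tertile, for the 95% quantile or for the mean.

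**keywords:** sign-preference, median, quantiles, imprecise probabilities, qualitative loss, elicitation

## 1 Introduction

It is often easier to say which of two predictions was the better one than to say by how much. Methods are then compared by counting wins and losses. This is what sign tests do for classifiers [1] and forecasts [2], and what Pitman closeness does for estimators [3]. Such a comparison uses only the order that the loss induces on predictions, so it suits problems where numerical costs are hard to justify.

The median is the classical winner of these comparisons. It is the majority choice on a line [4] and the posterior Pitman closest estimate [5]. Couso and Sánchez [6] used this idea, under the name of sign-preference, to interpret the median of a set of probabilities. Destercke [7] then obtained the interval between the lower and upper medians in two ways: from lower expectations of the $L_1$ loss, and from sign-preference with any symmetric, strictly V-shaped loss. He extended the first result to all quantiles, but not the second. He also asked which losses retrieve the median interval, and pointed to continuous labels and quantile regression as further directions.

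For expected losses, the question of which statistics can be made optimal is well studied [8,9]. Means and quantiles can. Others, such as the variance or the expected shortfall, can once they are reported together with an auxiliary value [10,11], and the number of values needed is called elicitation complexity [12]. Fissler and Hoga [13] allow vectors of expected losses ordered lexicographically, and Bailie and Derr [14] consider worst-case expected losses over a set of probabilities. All these works average a numerical loss. For comparisons by wins and losses, the closest result we know is Plott's [15]: with differentiable utilities, a majority winner in several dimensions requires a pairwise symmetry among voters. It says nothing of the non-smooth and lexicographic losses that arise in qualitative settings, such as the rule used in [7, Section 4.1] to compare cautious predictions.

We may therefore ask whether some well-chosen loss, helped by auxiliary values, makes other statistics win. After describing the setting in Section 2, we show in Section 3 that only medians can win if the loss is continuous, or if the method must also work with sets of probabilities (Theorem 1). In Section 4 we drop both requirements, and determine which quantiles can be retrieved and how many equations each one needs (Theorem 2).

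## 2 Setting

Labels belong to $\mathscr Y=[0,1]$, with Lebesgue measure $\lambda$. Equalities and inequalities between functions of the label hold almost everywhere. We denote by $\mathscr D$ the set of probability densities that are bounded above and bounded away from zero, with the $L^\infty$ distance, and we write $\mathbb E_p f=\int fp\,d\lambda$. A function is *ternary* if its values lie in $\{-1,0,1\}$.

Using such a small class of distributions strengthens our negative results, since they pass to every larger class. Atoms would make the question about quantiles trivial. Under a distribution on two given points, who wins a comparison depends only on which point is heavier, and this determines no quantile but the median.

### 2.1 Sign-preferences with precise and imprecise probabilities

Let $\mathscr A$ be any set of predictions. A *loss* is a map $\ell$ from $\mathscr A\times\mathscr Y$ to a totally ordered set. For $a,b\in\mathscr A$, let

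$$s_{a,b}(y)=\mathbf 1_{(\ell(a,y)<\ell(b,y))}-\mathbf 1_{(\ell(a,y)>\ell(b,y))}.$$

We assume only that these ternary functions are measurable.

A *credal set* is a non-empty convex set $\mathscr P\subseteq\mathscr D$ that is compact for the topology generated by the maps $p\mapsto\mathbb E_pf$, $f\in L^1$. Polytopes of densities are examples. Following [6,7], $a$ is *sign-preferred* to $b$ if

$$\inf_{p\in\mathscr P}\mathbb E_p\,s_{a,b}>0.$$

We denote by $\hat A(\mathscr P)$ the set of predictions to which none is sign-preferred.

**Definition 1** A loss *elicits* a statistic $T:\mathscr D\to\mathscr A$ if

- (E1) $\mathbb E_p\,s_{T(p),b}\ge0$ for all $p\in\mathscr D$ and $b\in\mathscr A$;
- (E2) when $T(p)\neq T(q)$, the expectations of $s_{T(p),T(q)}$ under $p$ and under $q$ are not both zero.

So the correct prediction is never beaten, and two correct predictions do not draw under both of their distributions. Both conditions hold if $T(p)$ is always sign-preferred, under $p$, to every other prediction. We abbreviate $s_{T(p),T(q)}$ to $s_{p,q}$.

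The loss is called *continuous* if it is real-valued and $p\mapsto\ell(T(p),\cdot)$ is continuous for convergence in measure. This is the case when $T$ is continuous and $\ell$ is continuous in the prediction.

### 2.2 Statistics and auxiliary values

A whole distribution can be encoded in one real number, so counting the coordinates of a prediction is meaningless without some restriction. As is usual for expected losses [11,12], we count the equations that identify it.

**Definition 2** A statistic $T$ has *order at most $k$* if there is a locally Lipschitz map $p\mapsto v_p$ from $\mathscr D$ to $(L^1)^k$ such that, for all $p,q\in\mathscr D$,

$$T(q)=T(p)\iff\mathbb E_q\,v_p=0.$$

We denote by $V_p$ the linear span of the components of $v_p$.

*Example 1* Let $Q_\alpha(p)$ be the quantile of level $\alpha$. The vector $(Q_{\alpha_1},\dots,Q_{\alpha_k})$ has order at most $k$, with components $\mathbf 1_{(y\le Q_{\alpha_j}(p))}-\alpha_j$. These are locally Lipschitz because $|Q_\alpha(p)-Q_\alpha(q)|\le\|p-q\|_\infty/\operatorname{ess\,inf}p$.

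A statistic $\Gamma$ is *retrieved at order $k$* by a loss if $\Gamma=\psi\circ T$, where the loss elicits $T$, $T$ has order at most $k$, and $\psi$ is any map defined on $\mathscr A$.

We call $\Gamma$ *scalar* if it maps $\mathscr D$ onto a bounded open interval $I$ and there are functions $\gamma_t\in L^1$, $t\in I$, with

$$\operatorname{sign}\mathbb E_p\gamma_t=\operatorname{sign}(t-\Gamma(p))\quad\text{for all }p\in\mathscr D.\tag{1}$$

These are the oriented identification functions of [9]. Means, quantiles and expectiles are scalar. Equation (1) makes $\Gamma$ continuous, also for the topology used to define credal sets. Hence $\Gamma(\mathscr P)$ is a closed interval $[\underline\Gamma(\mathscr P),\overline\Gamma(\mathscr P)]$.

**Definition 3** A scalar statistic is a *median* if one can take

$$\gamma_t=\mathbf 1_{(g^+<t)}-\mathbf 1_{(g^->t)}\tag{2}$$

for some measurable functions $g^-\le g^+$ from $\mathscr Y$ to the closure of $I$.

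In words, the interval $[g^-(y),g^+(y)]$ is as likely to lie entirely below $\Gamma(p)$ as entirely above it. If $g^-=g^+=g$, this is the ordinary median of $g(y)$.

## 3 Retrieving statistics with sign-preferences

We first show that the equations of an elicited statistic are very constrained. We then use this to characterize medians.

### 3.1 Ternary equations and types of labels

**Lemma 1** *Let $V\subset L^1$ be a finite-dimensional space, let $F=\{q\in\mathscr D:\mathbb E_qv=0\text{ for all }v\in V\}$, and let $p\in F$.*

1. *If $f\in L^1$ has non-negative expectation on $F$, then $f\ge v$ for some $v\in V$. If it has zero expectation on $F$, then $f\in V$.*
2. *$V$ contains finitely many ternary functions. Moreover, there is $\varepsilon>0$ such that, if $v\in V$ lies below a ternary function $s$ with $\mathbb E_ps<\varepsilon$, then $v$ is ternary.*

*Proof* **First part.** The cone $V+L^1_+$ is closed. Indeed, if $v_n+f_n$ converges with $f_n\ge0$, then $\mathbb E_pf_n$ is bounded. Hence $f_n$ and $v_n$ are bounded in $L^1$, and $v_n$ has a convergent subsequence.

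If $f$ is outside this cone, separation gives a bounded $g\ge0$ that is orthogonal to $V$ and satisfies $\int fg<0$. For small $\delta>0$, normalizing $g+\delta p$ gives an element of $F$ under which $f$ has negative expectation. This proves the first claim. The second follows because $f\ge v$ and $\mathbb E_p(f-v)=0$ imply $f=v$.

**Second part.** Let $v_n\in V$ and let $s_n\ge v_n$ be ternary with $\mathbb E_ps_n\to0$. Both claims follow if we show that some subsequence of $v_n$ is constant and ternary. (For finiteness, take $s_n=v_n$.)

As $p$ is bounded away from zero, $\|s_n-v_n\|_1\to0$. Along a subsequence, $v_n$ and $s_n$ therefore converge to a ternary $r\in V$, and $\lambda(s_n\ne r)\to0$. If $v_n\ne r$ infinitely often, a subsequence of $(v_n-r)/\|v_n-r\|_1$ converges to some non-zero $w\in V$. Since $v_n-r\le0$ wherever $s_n=r$, we get $w\le0$. This contradicts $\mathbb E_pw=0$. ∎

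The condition $\mathbb E_ps<\varepsilon$ holds as soon as $\mathbb E_qs\le0$ for some $q$ with $\|q-p\|_\infty<\varepsilon$. Lemma 1 also shows that $V_p$ depends only on $T(p)$, and that a scalar statistic $\Gamma=\psi\circ T$ satisfies

$$\gamma_{\Gamma(p)}\in V_p.\tag{3}$$

We will use several times that $1\notin V_p$, and that a bounded function can be chosen with prescribed integrals against finitely many linearly independent functions.

**Lemma 2** *Let $T$ be elicited and of finite order. For every $p$ and every neighbourhood of $p$, the space $V_p$ is spanned by its ternary elements $r$ that satisfy $r\le s_{p,q}$ for some $q$ in this neighbourhood.*

*Proof* Let $W$ be their span and suppose $W\ne V_p$. Choose a bounded $h$ that is orthogonal to $1$ and to $W$, but not to $V_p$. Let $q=p+\delta h$ with $\delta>0$ small, so that $T(q)\ne T(p)$.

By (E1), $s_{p,q}$ has non-negative expectation on the level set of $T(p)$, and $\mathbb E_qs_{p,q}\le0$. Lemma 1 gives $r\in W$ with $r\le s_{p,q}$. Since $\mathbb E_qr=0$, we must have $s_{p,q}=r$. This contradicts (E2). ∎

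Labels thus fall into finitely many types. The next lemma shows that, locally, the set of types is constant and each type ranks the predictions.

**Lemma 3** *Let $T$ be non-constant, elicited and of order at most $k$. Every non-empty open subset of $\mathscr D$ contains an open ball $\mathscr O$ for which there are an integer $1\le d\le k$, a finite spanning set $\Theta\subset\mathbb R^d$ of types, and maps $\tau_p:\mathscr Y\to\Theta$, $p\in\mathscr O$, with the following properties.*

1. *The components of $\tau_p$ form a basis of $V_p$, and $p\mapsto\tau_p$ is Lipschitz into $(L^1)^d$. There is $\eta>0$ such that, for each $\theta\in\Theta$, any three of the maps $\tau_p$ are simultaneously equal to $\theta$ on a set of measure at least $\eta$.*
2. *For $p,q\in\mathscr O$ there is a linear form $\varphi_{p,q}$, ternary on $\Theta$, such that*
$$\varphi_{p,q}(\tau_p)\le s_{p,q}\le\varphi_{p,q}(\tau_q).\tag{4}$$
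*The left side is the only element of $V_p$ below $s_{p,q}$. It differs from the right side unless $\tau_p=\tau_q$.*
3. *We have $\varphi_{q,p}=-\varphi_{p,q}$. For each $\theta$, the relation $p\succeq_\theta q$ defined by $\varphi_{p,q}(\theta)\ge0$ is complete and transitive on $\mathscr O$.*

*Proof* **First part.** Start near a point of the given open set where $d=\dim V_p$ is largest. There, the same $d$ components of $v_p$ form a basis of $V_p$, and we discard the others. We have $d\ge1$ because $T$ is not constant.

Given a spanning set $\Theta\subseteq\{-1,0,1\}^d$ and an integer $n$, call $\tau\in V_p^d$ *admissible* if its values lie in $\Theta$ and each element of $\Theta$ is taken on a set of measure at least $1/n$. Its components are then a basis of $V_p$. By Lemma 2, each $p$ has an admissible vector for some pair $(\Theta,n)$.

For a fixed pair, if $p_m\to p$, then admissible vectors at $p_m$ have bounded coefficients in the bases $v_{p_m}$. So a subsequence converges to an admissible vector at $p$. The densities that have an admissible vector thus form a relatively closed set. By Baire's theorem, one pair $(\Theta,n)$ works on an open set.

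Fix $p^0$ in this set and an admissible $\tau^0$. Any admissible vector at $p^0$ is of the form $M\tau^0$ with $M\Theta=\Theta$, and multiplication by $M^{-1}$ preserves admissibility at every $p$. By the subsequence property, the distance from $\tau^0$ to the admissible vectors at $p$ tends to zero as $p\to p^0$. On a small ball we can therefore choose admissible $\tau_p$ with $\lambda(\tau_p\ne\tau^0)\le1/(4n)$. This gives $\eta=1/(4n)$.

Write $v_p=N_p\tau_p$, with $N_p$ invertible. Integrating over $\{\tau_p=\tau_q=\theta\}$ gives

$$\eta\,|(N_p-N_q)\theta|\le\|v_p-v_q\|_1.$$

Since $\Theta$ spans $\mathbb R^d$, the matrix $N_p$ is Lipschitz in $p$ near $p^0$. So is $\tau_p=N_p^{-1}v_p$ on a smaller ball.

**Second part.** By (E1) and Lemma 1, there are linear forms with $\varphi(\tau_p)\le s_{p,q}\le\varphi'(\tau_q)$. Looking at the sets $\{\tau_p=\tau_q=\theta\}$ gives $\varphi\le\varphi'$ on $\Theta$. But $\mathbb E_p\tau_p=0$ and each type has positive probability, so $\varphi=\varphi'$. This proves (4) and the uniqueness. It also shows that

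$$s_{p,q}=\varphi_{p,q}(\theta)\quad\text{on }\{\tau_p=\tau_q=\theta\},\tag{5}$$

so $\varphi_{p,q}$ is ternary on $\Theta$.

If the two sides of (4) are equal, then (E2) gives $T(p)=T(q)$. Hence $\tau_q=M\tau_p$ for some matrix $M$. This matrix fixes every type, so it is the identity.

**Third part.** By (5) and the first part, the comparisons made by $\theta$ among any three densities are those made by $\ell(T(\cdot),y)$ for some single label $y$. ∎

**Proposition 1** *If $f\in L^1$ is not constant, no loss retrieves $p\mapsto\mathbb E_pf$ at any finite order.*

*Proof* Otherwise $f-\mathbb E_pf\in V_p$, so on $\mathscr O$ it equals $\kappa_p(\tau_p)$ for a linear form $\kappa_p$. Take $p,q\in\mathscr O$ with $\mathbb E_pf\ne\mathbb E_qf$. The sets $\{\tau_p=\tau_q=\theta\}$ show that $\kappa_p-\kappa_q$ is a non-zero constant on $\Theta$. This contradicts $\mathbb E_p\tau_p=0$. ∎

This excludes the mean, and also the probability of any non-trivial event.

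### 3.2 Continuous losses, probability sets and the median

We need one more intermediate result, which recognizes medians from their equations.

**Lemma 4** *A scalar statistic is a median if and only if each $\gamma_t$ is a multiple of a ternary function.*

*Proof* By Lemma 1, $\gamma_t$ is unique up to a positive factor, so the condition is necessary. Conversely, scale each $\gamma_t$ to be ternary. It is non-zero and has zero expectation under some density, so it takes both values $\pm1$.

For $t<t'$, Lemma 1 gives $\gamma_{t'}\ge c\gamma_t$ for some $c$. Taking expectations under a density with $\Gamma(p)=t'$ shows that $c\ge0$. The sets $\{\gamma_t=1\}$ and $\{\gamma_{t'}=-1\}$ then force $c=1$. So $\gamma_t$ is non-decreasing in $t$.

Its limit from the right equals $\gamma_t$. Otherwise this limit would have positive expectation at a density $p$ with $\Gamma(p)=t$, hence at a nearby $q$ with $\Gamma(q)>t$. That is impossible, since the limit lies below $\gamma_{\Gamma(q)}$. The same holds from the left.

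Equation (2) now follows with $g^-(y)=\inf\{t:\gamma_t(y)\ge0\}$ and $g^+(y)=\inf\{t:\gamma_t(y)=1\}$. Here $t$ ranges over the rationals of $I$, and $\inf\emptyset=\sup I$. ∎

**Theorem 1** *For a scalar statistic $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is a median.*
2. *$\Gamma$ is retrieved at some finite order by a continuous loss.*
3. *$\Gamma$ is retrieved at some finite order by a loss and a map $\psi$ such that, for every credal set,*
$$\psi(\hat A(\mathscr P))=[\underline\Gamma(\mathscr P),\overline\Gamma(\mathscr P)].$$

*Proof* We first show that medians have the other two properties, which adapts the arguments of [4,7]. We then prove the two converses.

**First part: 1 implies 2 and 3.** Take $\mathscr A=I$, $T=\Gamma$, $\psi$ the identity, and let $\ell(t,y)$ be the distance from $t$ to $[g^-(y),g^+(y)]$. This loss is continuous. For $t<t'$, Equation (2) gives

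$$\gamma_t\le s_{t,t'}\le\gamma_{t'},\qquad\gamma_t\ne\gamma_{t'},$$

and (E1) and (E2) follow. The order is one, because monotonicity gives

$$(\operatorname{ess\,inf}p)\,\|\gamma_{\Gamma(p)}-\gamma_{\Gamma(q)}\|_1\le|\mathbb E_p\gamma_{\Gamma(q)}|\le\|p-q\|_\infty.$$

Every element of $\Gamma(\mathscr P)$ belongs to $\hat A(\mathscr P)$ by (E1). If $\overline\Gamma(\mathscr P)<t<t'$, then $\gamma_t$ has positive lower expectation on $\mathscr P$, so $t$ is sign-preferred to $t'$. Predictions below $\underline\Gamma(\mathscr P)$ are excluded in the same way.

**Second part: 3 implies 1.** Suppose that $\gamma_t$ is not a multiple of a ternary function, and take $p$ with $\Gamma(p)=t$. For each of the finitely many ternary $r\in V_p$, including $0$, the function $\gamma_t$ is outside the span of $1$ and $r$. So there is a bounded $h_r$ with

$$\int h_r=\int h_rr=0,\qquad\int h_r\gamma_t=1.$$

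Let $\mathscr P$ be the convex hull of the densities $p+\delta h_r$, with $\delta>0$ small. By (1), $\overline\Gamma(\mathscr P)<t=\psi(T(p))$. Some prediction $b$ must therefore be sign-preferred to $T(p)$.

Then $s=s_{T(p),b}$ has negative expectation throughout $\mathscr P$, and non-negative expectation on the level set of $T(p)$. By Lemma 1, $s\ge r$ for a ternary $r\in V_p$. Hence $\mathbb E_{p+\delta h_r}s\ge0$, a contradiction.

**Third part: 2 implies 1.** Take a ball $\mathscr O$ from Lemma 3. We derive a symmetry among types that is analogous to Plott's condition [15].

The sets $\{q:\varphi_{p,q}(\theta)=1\}$ and $\{q:\varphi_{p,q}(\theta)=-1\}$ are open. Indeed, as $q'\to q$, continuity of the loss shows that the set where $s_{p,q}\neq0$ and $s_{p,q'}\ne s_{p,q}$ has measure tending to zero. Once this measure is below $\eta$, Equation (5) gives the claim.

Fix $p,q\in\mathscr O$ and let $q'$ be close to $q$. If $\varphi_{p,q}(\theta)\ne0$, then $\varphi_{p,q'}(\theta)=\varphi_{p,q}(\theta)$. Otherwise, transitivity gives $\varphi_{p,q'}(\theta)=\varphi_{q,q'}(\theta)$. So, on $\Theta$,

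$$\mathbf 1_{(\varphi_{p,q}=0)}\,\varphi_{q,q'}=\varphi_{p,q'}-\varphi_{p,q}.$$

By Lemmas 2 and 3, these $\varphi_{q,q'}$ span all linear forms. Hence multiplication by $\mathbf 1_{(\varphi_{p,q}=0)}$ preserves the space of linear forms, seen as functions on $\Theta$.

Put two types in the same *class* if the same forms $\varphi_{p,q}$ vanish on them. The indicator of a class is a finite product of the indicators above and their complements. Multiplication by it therefore also preserves linear forms.

Two types $\theta,\theta'$ of one class have the same indifference relation. They define two total orders with open rays on the quotient of $\mathscr O$ by this relation, which is connected. By Eilenberg's theorem [16], two total orders with open rays on a connected space are equal or opposite. As the $\varphi_{p,q}$ span the linear forms, we get $\theta'=\pm\theta$.

For any linear form $\kappa$, the function $|\kappa|$ is thus constant on each class. Rescaling $\kappa$ class by class shows that $\operatorname{sign}\kappa$ is again a linear form on $\Theta$. In other words,

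$$v\in V_p\implies\operatorname{sign}v\in V_p\qquad(p\in\mathscr O).$$

Let $t\in\Gamma(\mathscr O)$. By (3), $\operatorname{sign}\gamma_t$ has zero expectation on $\mathscr O\cap\{\Gamma=t\}$, hence on the whole convex set $\{\Gamma=t\}$. By Lemma 1 it is a multiple of $\gamma_t$. So $\gamma_{\Gamma(q)}$ can be taken ternary for a dense set of densities $q$.

Finally, let $p$ be arbitrary and take such a $q$ close to $p$. We may suppose that $\Gamma(q)\ne\Gamma(p)$. One of the functions $s=\pm\gamma_{\Gamma(q)}$ has positive expectation on the level set of $\Gamma(p)$, and $\mathbb E_qs=0$. Lemma 1 gives a ternary multiple of $\gamma_{\Gamma(p)}$ below $s$. This multiple is non-zero because $s$ takes the value $-1$. Lemma 4 concludes. ∎

The function $\mathbf 1_{(y\le t)}-\alpha$ is a multiple of a ternary function only if $\alpha=1/2$. The sign-preference result of [7] therefore has no counterpart for the lower and upper bounds of another quantile. Neither asymmetric losses nor auxiliary values can provide one.

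## 4 From the median to dyadic quantiles: lexicographic losses

Theorem 1 leaves room for discontinuous losses used with a precise probability. These are natural in qualitative problems, where a second criterion often breaks the ties of a first one. They do retrieve more than medians.

**Theorem 2** *Let $0<\alpha<1$ and $k\ge1$. Some loss retrieves the quantile $Q_\alpha$ at order $k$ if and only if $2^k\alpha$ is an integer.*

Section 4.1 gives the construction. Sections 4.2 and 4.3 show that no loss does better.

### 4.1 Retrieving dyadic quantiles by bisection

We combine the bisection method used to question experts [17] with a lexicographic loss, in the spirit of [13].

*Proof of Theorem 2, sufficiency* Decreasing $k$ if needed, suppose that $2^k\alpha$ is odd. For $j\le k$, let $\alpha_j$ be the midpoint of the dyadic interval of length $2^{1-j}$ that contains $\alpha$. Then $\alpha_1=1/2$ and $\alpha_k=\alpha$.

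A prediction is a tuple $a=(a_1,\dots,a_k)$ with $a_j\in I_j$. Here $I_1=(0,1)$, and $I_{j+1}$ is the part of $I_j$ to the left of $a_j$ if $\alpha<\alpha_j$, and to its right otherwise. Let

$$\ell(a,y)=\big(|a_j-y|\,\mathbf 1_{(y\in I_j)}\big)_{j=1,\dots,k},$$

ordered lexicographically. The statistic $T=(Q_{\alpha_1},\dots,Q_{\alpha_k})$ has order at most $k$ by Example 1.

Let $a=T(p)$ and $b\ne a$, and let $j$ be the first index where they differ. The two predictions share the interval $I_j$, and labels outside it give a tie. Almost every label inside it favours the closer of $a_j$ and $b_j$. Since $a_j$ is the median of $p$ conditioned on $I_j$ and $p$ is positive, $\mathbb E_ps_{a,b}>0$. ∎

The converse cannot follow from ternary equations alone, as the next example shows.

*Example 2* Let $T=(Q_{1/3},Q_{2/3})$. A prediction $a$ splits $\mathscr Y$ into a left, a middle and a right part. For $b\neq a$, define $s_{a,b}$ on these three parts as

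- $(1,0,-1)$ if $a_1\le b_1$ and $a_2\le b_2$,
- $(1,-1,0)$ if $a_1<b_1$ and $a_2>b_2$,

and set $s_{b,a}=-s_{a,b}$. In both cases $s_{a,b}$ has zero expectation when $a$ is correct, and negative expectation when $b$ is correct. So (E1) and (E2) hold. These comparisons do not come from a loss, however, because they are not transitive.

The obstruction must therefore come from the interplay between the equations and the orders $\succeq_\theta$. We make it visible on a finite grid.

### 4.2 A grid of densities

We keep the notation of Lemma 3. We look for a grid on which each coordinate moves labels between one fixed pair of types.

We use Kirchheim's theorem [18]: if $f$ is a Lipschitz map from a ball of $\mathbb R^d$ to a metric space, then at almost every $x_0$ there is a seminorm $\nu$ with

$$\operatorname{dist}(f(x),f(x'))=\nu(x-x')+o(|x-x_0|+|x'-x_0|).$$

The idea of applying it to sets that vary in a Lipschitz way comes from Cheeger and Kleiner [19].

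**Lemma 5** *There are types $\theta_i,\theta_i'$, $i=1,\dots,d$, whose differences $\Delta_i=\theta_i'-\theta_i$ form a basis of $\mathbb R^d$, with the following property. For every $N$ there are densities $p_m\in\mathscr O$, $m\in\{1,\dots,N\}^d$, such that for $m\ne m'$,*

$$(m_i'-m_i)\,\varphi_{p_m,p_{m'}}(\Delta_i)\ge0\quad\text{for all }i,\text{ strictly for at least one }i.\tag{6}$$

*Proof* We first show that few labels take three types at small scales. We then select $d$ pairs of types, and finally build the grid.

**First part.** Let $p^0$ be the centre of $\mathscr O$. Choose bounded functions $h_i$ with $\int h_i=0$ and $\int h_i\tau_{p^0}=-e_i$, where $e_1,\dots,e_d$ is the standard basis. For small $x\in\mathbb R^d$, put $p_x=p^0+\sum x_ih_i$ and $\tau_x=\tau_{p_x}$.

Apply Kirchheim's theorem with the distance $D(x,x')=\lambda(\tau_x\ne\tau_{x'})$, at a point $x_0$ close to $0$. Let $\mu$ be the measure with density $p_{x_0}$. Since $\mathbb E_{p_x}\tau_x=0$,

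$$\int(\tau_x-\tau_{x_0})\,d\mu=\int\tau_x\,(p_{x_0}-p_x)\,d\lambda=H(x-x_0)+O(|x-x_0|^2).\tag{7}$$

The matrix $H$ has columns $-\int h_i\tau_{x_0}$. It is close to the identity, hence invertible.

Say that a label has a *spike* at $x$ along $u$ if its type at $x$ differs from both of its types at $x\pm u$. The measure of such labels is at most

$$D(x-u,x)+D(x,x+u)-D(x-u,x+u).$$

This is $o(\rho)$ when the three points are within $O(\rho)$ of $x_0$.

A label with three different types at $a,b,c$ has a spike on one of five triples determined by these points. Indeed, unless it has a spike, reflecting $b$ through $a$ gives a point with the type of $a$. Reflecting that point through $c$ then shows that $b+2(c-a)$ has the type of $c$. Likewise, $b-2(c-a)$ has the type of $a$. So there is a spike at $b$.

Consequently, for each finite $Z\subset\mathbb R^d$, the labels taking at least three types on $x_0+\rho Z$ have measure $o(\rho)$.

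**Second part.** Let $Z_n$ be a finite $1/n$-dense subset of the closed unit ball that contains $0$. Choose $\rho_n\to0$ so that the labels taking at least three types on $x_0+\rho_nZ_n$ have $\mu$-measure at most $\rho_n/n$. Write $\tau^n_z=\tau_{x_0+\rho_nz}$. There is a constant $C$ with

$$\mu(\tau^n_z\ne\tau^n_{z'})\le C\rho_n|z-z'|.\tag{8}$$

Enumerate the unordered pairs of distinct types as $\{\theta_j,\theta_j'\}$, and put $\Delta_j=\theta_j'-\theta_j$. Let $Y_j^n$ be the set of labels whose types on $x_0+\rho_nZ_n$ are exactly $\theta_j$ and $\theta_j'$. On the unit ball, define

$$f_j^n(z)=\rho_n^{-1}\Big[\mu\big(Y_j^n\cap\{\tau_z^n=\theta_j'\}\big)-\mu\big(Y_j^n\cap\{\tau_0^n=\theta_j'\}\big)\Big].$$

These functions are $C$-Lipschitz and vanish at $0$. Along a subsequence, they converge uniformly to Lipschitz functions $f_j$.

Given weights $t_j\in(0,1]$, let $w_n$ equal $t_j$ on $Y_j^n$ and $1$ on all remaining labels. Put

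$$G_n(z)=\rho_n^{-1}\int w_n\,(\tau_z^n-\tau_0^n)\,d\mu.$$

For $z\in Z_n$ we have $G_n(z)=\sum_jt_jf_j^n(z)\Delta_j+O(1/n)$. Both $G_n$ and this sum are Lipschitz uniformly in $n$, so

$$G_n\to\sum_jt_jf_j\,\Delta_j\quad\text{uniformly on the unit ball.}\tag{9}$$

With all weights equal to $1$, Equations (7) and (9) give $\sum_jf_j(z)\Delta_j=Hz$. By Rademacher's theorem, all the $f_j$ are differentiable at some interior point $z_0$. There,

$$\sum_j\Delta_j\nabla f_j(z_0)^{\top}=H.$$

By the Cauchy–Binet formula, there are $d$ indices for which both the $\Delta_j$ and the $\nabla f_j(z_0)$ are linearly independent. We rename them $1,\dots,d$.

**Third part.** Express the values of $G_n$ in the basis $\Delta_1,\dots,\Delta_d$, with the maximum norm. Let $f=(f_1,\dots,f_d)$ and $f^n=(f^n_1,\dots,f^n_d)$. The derivative $J$ of $f$ at $z_0$ is invertible.

There is $c>0$ such that any continuous map $G$ within $c$ of $f$ takes every value $\xi$ within $c$ of $f(z_0)$. To see this, take a small closed ball of radius $b$ around $z_0$ on which

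$$|J^{-1}(f(z)-f(z_0))-(z-z_0)|\le b/2.$$

For small $c$, the map $z\mapsto z-J^{-1}(G(z)-\xi)$ sends this ball into itself, and Brouwer's theorem gives a fixed point.

Put $\delta=c/N$. Take $t_j=1$ for $j\le d$ and all other weights small. By (9), we can then fix $n$ such that $G_n$ and $f^n$ are both within $\delta/8$ of $f$, and $C/n<\delta/2$. Choose points $z_m$ with

$$G_n(z_m)=f(z_0)+\delta m,$$

and let $p_m=p_{x_0+\rho_nz_m}$. Fix $m\ne m'$ and write $\varphi=\varphi_{p_m,p_{m'}}$.

Suppose that $m_i'>m_i$. Then $f_i^n(z_{m'})-f_i^n(z_m)\ge\delta/2$. So the labels of $Y_i^n$ that have type $\theta_i'$ at $z_{m'}$ but not at $z_m$ have $\mu$-measure at least $\rho_n\delta/2$. By (8), the labels of $Y_i^n$ whose type at $z_m$ is neither $\theta_i$ nor $\theta_i'$ have $\mu$-measure at most $C\rho_n/n$. A set of labels of positive measure therefore passes from $\theta_i$ to $\theta_i'$, and (4) gives $\varphi(\Delta_i)\ge0$. The case $m_i'<m_i$ follows by antisymmetry.

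Finally, $G_n(z_m)\ne G_n(z_{m'})$ implies $\tau_{p_m}\ne\tau_{p_{m'}}$. By Lemma 3, the function $\varphi(\tau_{p_{m'}}-\tau_{p_m})$ is non-negative and not identically zero. Integrating it against $\rho_n^{-1}w_n\,d\mu$ gives

$$\delta\sum_i(m_i'-m_i)\,\varphi(\Delta_i)>0.$$

So one of the inequalities in (6) is strict. ∎

### 4.3 Transitivity and powers of two

We now make the grid homogeneous. The product Ramsey theorem [20] states that, if the products of $d$ two-element subsets of $\{1,\dots,N\}$ are coloured with a given finite number of colours and $N$ is large enough, then all those inside some product of four-element subsets have the same colour.

Colour each such box by the list of the forms $\varphi_{p_m,p_{m'}}$ between its corners. There are finitely many colours, since these forms are ternary on $\Theta$. Take a homogeneous subgrid and delete the last value on each axis. Any two remaining points are corners of a box in which their common coordinates are lower ends.

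We thus obtain a grid with three values per axis on which $\varphi_{p_m,p_{m'}}$ depends only on the sign vector $\sigma=\operatorname{sign}(m'-m)\in\{-1,0,1\}^d$. We denote this form by $\varphi_\sigma$. Equation (6) becomes

$$\sigma_i\,\varphi_\sigma(\Delta_i)\ge0\quad\text{for all }i,\text{ strictly for some }i\text{ if }\sigma\ne0.\tag{10}$$

The next lemma is a version, with ties allowed, of the fact that homogeneous orders on grids are lexicographic (Fishburn and Graham [21]).

**Lemma 6** *Let $\theta\in\Theta$ and $S\subseteq\{1,\dots,d\}$. Either $\varphi_\sigma(\theta)=0$ for all $\sigma$ supported in $S$, or there are $i\in S$ and $\epsilon=\pm1$ such that $\varphi_\sigma(\theta)=\epsilon\sigma_i$ for all $\sigma$ supported in $S$ with $\sigma_i\ne0$.*

*Proof* The function $F(\sigma)=\varphi_\sigma(\theta)$ is odd. Call $\sigma''$ a *sum* of $\sigma$ and $\sigma'$ if it is the sign of $x+x'$ for some real vectors $x,x'$ with signs $\sigma,\sigma'$. Every such relation is realized by three points of the grid. By transitivity, $F(\sigma)\ge0$ and $F(\sigma')\ge0$ imply $F(\sigma'')\ge0$, strictly if one of the two inequalities is strict.

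Reversing axes if needed, assume that $F(e_i)\ge0$ for $i\in S$. If all these values are zero, taking sums gives the first alternative. Otherwise, let $S^+=\{i\in S:F(e_i)>0\}$.

For $i\in S^+$ and $j\in S\setminus\{i\}$ we have $F(e_i-e_j)\ne0$, because $e_i-e_j$ is a sum of itself and $e_i$. This value is positive if $j\notin S^+$. The relation $F(e_i-e_j)>0$ is transitive, so it totally orders $S^+$. Hence some $i\in S^+$ satisfies $F(e_i-e_j)>0$ for all other $j\in S$.

Taking sums gives $F\big(e_i-\sum_{j\in S\setminus\{i\}}e_j\big)>0$. Further sums with the vectors $e_j$ give $F(\sigma)>0$ for all $\sigma$ supported in $S$ with $\sigma_i=1$. ∎

**Lemma 7** *For every non-empty $S\subseteq\{1,\dots,d\}$, there are $i\in S$ and a linear form $\chi$, ternary on $\Theta$, such that $\chi(\Delta_i)\ne0$ and $\chi(\Delta_j)=0$ for all $j\in S\setminus\{i\}$.*

*Proof* For $w\in\mathbb R^S$, let $L_\theta(w)$ be $0$ or $\epsilon w_i$, according to the alternative that Lemma 6 gives for $\theta$. If $w\in\{-1,1\}^S$, then $L_\theta(w)=\varphi_w(\theta)$. These vectors span $\mathbb R^S$, so $\theta\mapsto L_\theta(w)$ is a linear form for every $w$. It is ternary on $\Theta$ whenever $w$ is ternary.

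For $j\in S$, put $K_j=L_{\theta_j'}-L_{\theta_j}$. It suffices to find a ternary $w$ at which exactly one $K_j$ is non-zero.

Each $K_j$ is a sum of at most two signed coordinates, and (10) gives $w_jK_j(w)\ge0$ on $\{-1,1\}^S$. So $K_j(w)$ is one of

$$0,\qquad w_j,\qquad2w_j,\qquad w_j\pm w_l\quad(l\in S\setminus\{j\}).$$

In the last case, draw an arrow from $j$ to $l$. By the strict part of (10), some $K_i$ is not identically zero.

Set $w_i=1$. For each $j\ne i$ whose path of arrows reaches $i$, choose $w_j=\pm1$ so that $K_j(w)=0$, working backwards from $i$. Set all other coordinates to zero. Then $K_j(w)=0$ for every $j\ne i$.

Suppose that $K_i(w)=0$ as well. Then every $j$ in the support of $w$, including $i$, has an arrow into this support. For such a $j$, the two coordinates read by $L_{\theta_j}$ and $L_{\theta_j'}$ are non-zero at $w$. Lemma 6 gives $\varphi_w(\Delta_j)=K_j(w)=0$. This contradicts the strict part of (10) for $\sigma=w$. ∎

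*Proof of Theorem 2, necessity* Let $Q_\alpha=\psi\circ T$, with $T$ elicited and of order at most $k$. Apply Lemma 7 repeatedly, starting from $S=\{1,\dots,d\}$ and removing the index found at each step. After renumbering, we get forms $\chi_1,\dots,\chi_d$, ternary on $\Theta$, with

$$\chi_i(\Delta_i)\in\{\pm1,\pm2\},\qquad\chi_i(\Delta_j)=0\quad\text{for }j>i.$$

Write any type as $\theta=\sum_jc_j\Delta_j$. Then

$$\chi_i(\theta)=\sum_{j\le i}c_j\,\chi_i(\Delta_j).$$

All the values of $\chi_i$ in this equation are integers. By induction, $2^ic_i$ is an integer for each $i$.

Take $p\in\mathscr O$. By (3), there is a linear form $\kappa$ with

$$\kappa(\tau_p)=\mathbf 1_{(y\le Q_\alpha(p))}-\alpha.$$

It maps each type to $-\alpha$ or $1-\alpha$, so each $\kappa(\Delta_j)$ is an integer. Hence $2^d\kappa(\theta)=\sum_j2^dc_j\,\kappa(\Delta_j)$ is an integer, and so is $2^d\alpha$. As $d\le k$, the proof is complete. ∎

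In practice, this limits what a count of wins and losses can establish. No loss makes the central 90% or 95% prediction interval the winning prediction in the sense of Definition 1, even as part of a statistic of any finite order. This covers rules that compare intervals first by their distance to the truth and then by their size. The same limit applies to quantile regression, which contains our setting as the case of a constant input.

## 5 Conclusions and perspectives

We have studied which statistics can be made optimal when predictions are compared only through the sign of their loss difference. Allowing any auxiliary statistic of finite order, we have shown that:

- with a continuous loss, the scalar statistics that can be retrieved are exactly the medians;
- whatever the loss, medians are also the only scalar statistics whose lower and upper bounds can be retrieved from every credal set;
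- with precise probabilities and arbitrary losses, no non-constant expectation can be retrieved, and a quantile can be retrieved exactly when its level is dyadic. The least order is then the number of binary digits of the level, so bisection is optimal.

The two justifications of the median given in [7] thus have different scopes. The one based on lower expectations extends to all quantiles, whereas the one based on sign-preference characterizes medians.

Some questions remain open:

- The lower bound of Theorem 2 uses the Lipschitz condition of Definition 2. We do not know whether continuity of the equations would be enough.
- The bisection loss takes its values in a lexicographically ordered set. We do not know whether a discontinuous real-valued loss can retrieve a quartile.
- We have not described all the vector statistics that can be elicited. Lemma 3 gives necessary conditions from which such a description could start.

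## References

1. J. Demšar, "Statistical comparisons of classifiers over multiple data sets," *Journal of Machine Learning Research*, vol. 7, pp. 1–30, 2006.
2. F. X. Diebold and R. S. Mariano, "Comparing predictive accuracy," *Journal of Business & Economic Statistics*, vol. 13, pp. 253–263, 1995.
3. E. J. G. Pitman, "The 'closest' estimates of statistical parameters," *Proceedings of the Cambridge Philosophical Society*, vol. 33, pp. 212–222, 1937.
4. D. Black, "On the rationale of group decision-making," *Journal of Political Economy*, vol. 56, pp. 23–34, 1948.
5. M. Ghosh and P. K. Sen, "Bayesian Pitman closeness," *Communications in Statistics – Theory and Methods*, vol. 20, 1991.
6. I. Couso and L. Sánchez, "The behavioral meaning of the median," in *Combining Soft Computing and Statistical Methods in Data Analysis*. Springer, 2010, pp. 115–122.
7. S. Destercke, "On the median in imprecise ordinal problems," *Annals of Operations Research*, vol. 256, 2017.
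8. T. Gneiting, "Making and evaluating point forecasts," *Journal of the American Statistical Association*, vol. 106, pp. 746–762, 2011.
9. I. Steinwart, C. Pasin, R. Williamson, and S. Zhang, "Elicitation and identification of properties," in *Conference on Learning Theory*, 2014.
10. N. Lambert, D. Pennock, and Y. Shoham, "Eliciting properties of probability distributions," in *ACM Conference on Electronic Commerce*, 2008, pp. 129–138.
11. T. Fissler and J. F. Ziegel, "Higher order elicitability and Osband's principle," *Annals of Statistics*, vol. 44, pp. 1680–1707, 2016.
12. R. Frongillo and I. A. Kash, "Elicitation complexity of statistical properties," *Biometrika*, vol. 108, pp. 857–879, 2021.
13. T. Fissler and Y. Hoga, "Backtesting systemic risk forecasts using multi-objective elicitability," *Journal of Business & Economic Statistics*, vol. 42, 2024.
14. J. Bailie and R. Derr, "Property elicitation on imprecise probabilities," arXiv:2507.05857, 2025.
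15. C. R. Plott, "A notion of equilibrium and its possibility under majority rule," *American Economic Review*, vol. 57, pp. 787–806, 1967.
16. S. Eilenberg, "Ordered topological spaces," *American Journal of Mathematics*, vol. 63, pp. 39–45, 1941.
17. H. Raiffa, *Decision Analysis: Introductory Lectures on Choices under Uncertainty*. Addison-Wesley, 1968.
18. B. Kirchheim, "Rectifiable metric spaces: local structure and regularity of the Hausdorff measure," *Proceedings of the American Mathematical Society*, vol. 121, pp. 113–123, 1994.
19. J. Cheeger and B. Kleiner, "Metric differentiation, monotonicity and maps to $L^1$," *Inventiones Mathematicae*, vol. 182, pp. 335–370, 2010.
20. R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.
21. P. C. Fishburn and R. L. Graham, "Lexicographic Ramsey numbers," *Journal of Combinatorial Theory, Series A*, vol. 62, pp. 280–298, 1993.
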